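# How many machines can residual projection use? Sharp worst-case thresholds for composite quantile regression with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual projection algorithm PIQR fits quantile regression (QR) and composite quantile regression (CQR) when the $p$ covariates of $n$ observations are divided among $M$ machines. Because the check loss is not smooth, the iteration can end away from the centralized estimator. We ask how far away, and how the answer depends on the number $S$ of quantile levels. We assume well-conditioned Gaussian covariates, independent errors with a positive Lipschitz density, balanced blocks, equally spaced levels and $p\log^9n=o(n)$. We determine the largest distance from a limit of PIQR to the centralized estimator, over all initial values, including data-dependent ones. The formula has the exact leading constant, up to a term negligible against the statistical error $\sqrt{p/n}$. The distance is itself negligible if and only if $M=o\{(n/p)\min(S,n/p)^2\}$. Thus $S$ levels allow of order $S^2$ times as many machines, until $S$ reaches $n/p$. The distance diverges once an explicit index, free of the error law, reaches one. With one independent covariate per machine, this happens at $n\sim p^{3/2}$ for median regression and at $n\sim p^{5/4}$ for Wilcoxon rank regression.

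**Keywords** Block coordinate descent · Composite quantile regression · Phase transition · Rank regression · Vertically partitioned data

## 1 Introduction

A basic question about a distributed estimator is how many machines it can use before it loses accuracy. For QR (Koenker and Bassett 1978) with the observations divided among machines, Volgushev et al. (2019) gave a sharp answer. This paper studies the question when the covariates are divided instead.

For that setting, Fan, Li and Lin (2023) proposed PIQR. In each round, every machine regresses a share of the current residual on its own covariates, and the fits are added. They also gave a version for CQR (Zou and Yuan 2008), which uses one slope vector at several quantile levels.

Their simulations contain a striking contrast. At $(n,p,M)=(10000,1000,100)$, the error of PIQR for median regression is 20.56, against 13.71 for the centralized fit. With five quantile levels, the two errors are 11.44 and 11.20. Fan et al. attribute this insensitivity to the statistical efficiency of CQR.

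This suggests our question: **does each added quantile level let PIQR use more machines, and how many more?** We answer it for the worst case over initial values. The gain comes from the geometry of tied residuals, and it is present even when CQR is less efficient than QR.

### 1.1 Related works

PIQR is an averaged block coordinate method. Such methods can stop at non-optimal points of a nonsmooth convex function (Warga 1963), as Wu and Lange (2008) discuss for absolute-error regression. Tseng (2001) excludes these points by a regularity condition. Naik and Kundu (2026) prove convergence of coordinate descent for median regression under that condition, and note that it has not been established for their experimental designs. These results do not say how bad the non-optimal points can be.

Theorems 1 and 2 of Fan et al. (2023) assert that all cluster points of PIQR are optimal under an eigenvalue condition. Our lower bound shows that these assertions fail, and our upper bound supplies a statistical guarantee in their place. Xiao et al. (2025) prove guarantees for feature-distributed QR with a different algorithm, based on gradients of a smoothed loss. We know of no published result giving the size of the set of block minimizers as a function of $M$ and $S$.

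Our proofs borrow the rank dispersion of Jaeckel (1972), a score expansion of the type studied by He and Shao (2000), the net argument of Milman (1971), and Gaussian conditioning as used by Bolthausen (2014).

### 1.2 Contribution

The following results hold under the Gaussian design model of Assumption 1.

- We find the worst-case limiting error of PIQR, with its leading constant, up to $o_P(\sqrt{p/n})$. The result covers all positive weights and all exact local solvers.
- We give necessary and sufficient conditions on $(n,p,M,S)$ for all limits to be consistent, and for all limits to be statistically equivalent to the centralized estimator.
- For the CQR algorithm with equal weights, we show that $O(M\log^2n)$ rounds reach the worst-case limiting accuracy up to a logarithmic factor. This requires a logarithmic margin in the consistency condition and an initial error of at most $n$.

The lower bounds use data-dependent initial values. We do not claim that they are attained from the initial value zero.

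### 1.3 Organization

Section 2 describes the algorithms. Section 3 states the theorems, Sect. 4 specializes them, and Sect. 5 concludes. The proofs of the theorems follow in the Supplementary Information.

## 2 The PIQR framework for QR and CQR

Machine $m$ holds the $n\times p_m$ block $X_m$ of $X$. Let $\rho_\tau(e)=\sum_i(\tau-\mathbb I\{e_i<0\})e_i$. Fix $\tau\in(0,1)$ and take the levels
$$\tau_s=(s-1+\tau)/S,\qquad s=1,\dots,S.$$
Then $S=1$ is QR at level $\tau$, while $S=5$ and $\tau=1/2$ give the grid of Fan et al. Minimizing out the intercepts gives
$$D(e)=\frac1S\sum_{s=1}^S\min_b\rho_{\tau_s}(e-b\mathbf 1)=\sum_{i=1}^na_ie_{(i)},\tag{1}$$
where $e_{(1)}\le\dots\le e_{(n)}$ and
$$a_i=\frac1S\sum_s\big[\tau_s-\min\{1,(n\tau_s-i+1)_+\}\big].$$
The $a_i$ are nondecreasing. The centralized estimator $\hat\beta$ is any minimizer of $D(y-X\beta)$.

Let $w_1,\dots,w_M>0$ sum to one, and put $e^{(k)}=y-X\beta^{(k)}$. By homogeneity of the loss, the CQR algorithm (Algorithm 2 of Fan et al.) is
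$$\Delta_m\in\arg\min_\Delta D(e^{(k)}-X_m\Delta),\qquad \beta_m^{(k+1)}=\beta_m^{(k)}+w_m\Delta_m.\tag{2}$$
The QR algorithm (their Algorithm 1) is (2) with $\rho_\tau$ in place of $D$ and the intercept column added to $X_1$. We run both without a stopping rule.

Let $\mathcal T$ be the set of slope vectors that are cluster points for some initial value. A *block minimizer* is a point at which no single machine can lower the loss. It is *strict* if every nonzero change of one block raises the loss.

**Lemma 1** *Suppose that $[\mathbf 1,X]$ has full column rank. For either algorithm, the iterates are bounded and every cluster point is a block minimizer. Every strict block minimizer of $D(y-X\beta)$ belongs to $\mathcal T$, where $S=1$ for the QR algorithm.*

***Proof*** The function $\phi_m(e)=D(e)-\min_\Delta D(e-X_m\Delta)$ is continuous and nonnegative. Since $e^{(k+1)}=\sum_mw_m(e^{(k)}-X_m\Delta_m)$, convexity gives
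$$D(e^{(k+1)})\le D(e^{(k)})-\sum_mw_m\phi_m(e^{(k)}).\tag{3}$$
Hence the iterates stay in a compact level set and $\phi_m(e^{(k)})\to0$. The same argument applies to $\rho_\tau$.

At a strict block minimizer, all increments in (2) vanish. For the QR algorithm, start there with an optimal intercept. By (1), any nonzero slope increment raises the loss, so the slopes stay fixed and the intercept stays optimal. □

## 3 The accuracy theory of PIQR

All limits are taken as $n\to\infty$. The quantities $p$, $M$, $S$, $\Sigma$ and $\beta^*$ may depend on $n$.

**Assumption 1** We have $y=\beta_0\mathbf 1+X\beta^*+\epsilon$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$. The errors are i.i.d. and independent of $X$, with a fixed positive Lipschitz density $f$. Finally, $1\le p_m\le C_0p/M$ and $p\log^9n=o(n)$.

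No moments are required, so Cauchy errors are allowed. Write $\|\beta\|_\Sigma^2=\beta^{\mathrm T}\Sigma\beta$. Our object is
$$R=\sup_{\beta\in\mathcal T}\|\beta-\hat\beta\|_\Sigma .$$

The design enters through an effective number of machines,
$$M_\Sigma=\max_{\|\beta\|_\Sigma=1}\Big\{\sum_m(\beta_m^{\mathrm T}\Sigma_{mm}\beta_m)^{1/2}\Big\}^2 .$$
We have $M_\Sigma\asymp M$, and $M_\Sigma=M$ when the blocks are independent.

The levels enter through the Gaussian isoperimetric function. This is $\mathcal I(u)=\varphi(\Phi^{-1}(u))$ on $(0,1)$ and zero elsewhere, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Define
$$\omega(x)=\max_{0\le u\le1}\sum_{l\in\mathbb Z}\mathcal I\Big(\frac12+\frac{l+u}{x}\Big),\qquad
\kappa=\sqrt{M_\Sigma}\;\frac pn\;\frac{\omega(Sp/n)}{\sum_s\mathcal I(\tau_s)}.\tag{4}$$
The function $\mathcal I$ is continuous and unimodal about $1/2$, with integral $1/(2\sqrt\pi)$. Therefore $\omega$ is continuous and nondecreasing, and
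$$\omega(x)=\frac1{\sqrt{2\pi}}\quad(x\le1),\qquad\Big|\omega(x)-\frac{x}{2\sqrt\pi}\Big|\le1\quad(x>0).\tag{5}$$

The errors enter through the distribution function $F_r$ and density $f_r$ of $\epsilon_1+rg$, where $g$ is an independent standard normal variable. Put
$$\mu(r)=\frac1S\sum_sf_r(F_r^{-1}(\tau_s)),\qquad\psi(r)=r\mu(r).$$
By Lemma 2 below, $\psi$ increases strictly from $0$ to $\psi(\infty)=S^{-1}\sum_s\mathcal I(\tau_s)$.

**Theorem 1** *Let Assumption 1 hold. Consider either algorithm, with any positive weights and any exact local solver.*

*(i) If $\limsup\kappa<1$ and $r^*$ solves $\psi(r^*)=\kappa\,\psi(\infty)$, then*
$$R=(1+o_P(1))\,r^*+o_P\big(\sqrt{p/n}\big).$$
*For $N(0,\sigma^2)$ errors, $r^*=\sigma\kappa/\sqrt{1-\kappa^2}$.*

*(ii) If $\liminf\kappa\ge1$, then $R\to\infty$ in probability.*

*Both statements also hold with $\mathcal T$ replaced by the set of all block minimizers.*

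***Proof*** See Sects. S1–S4. □

Tied residuals explain the formula. A tie at a sample quantile creates a kink in the loss, and about $p$ residuals can be tied at once. Such a group resists a gradient of order $p$ times the variation of $a_i$ over its ranks, which is at most about $1/S+p/n$. The same group resists each machine separately, while each machine may see only a fraction $M^{-1/2}$ of the gradient's norm.

The error $\|\hat\beta-\beta^*\|_\Sigma$ has order $\sqrt{p/n}$; see (8). This gives two thresholds.

**Corollary 1** *Under Assumption 1:*

*(a) $R=o_P(\sqrt{p/n})$ if and only if $M=o\{(n/p)\min(S,n/p)^2\}$.*

*(b) $\sup_{\beta\in\mathcal T}\|\beta-\beta^*\|_\Sigma=o_P(1)$ if and only if $M=o\{(n/p)^2\min(S,n/p)^2\}$.*

***Proof*** By (5), $\kappa\asymp\sqrt M(p/n)(1/S+p/n)$. By Lemma 2, $r^*\asymp\kappa$ when $\kappa$ stays bounded below one. Apply Theorem 1 along subsequences. □

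The next result bounds the communication needed to reach this accuracy.

**Theorem 2** *Let Assumption 1 hold and let $\kappa\log^3n\to0$. Run (2) with $w_m=1/M$. There is a constant $C$ such that, for each fixed $\eta>0$, with probability tending to one,*
$$\|\beta^{(k)}-\hat\beta\|_\Sigma\le C\kappa\log^3n+\eta\sqrt{p/n}$$
*for all $k\ge CM\log^2n$ and all initial values with $\|\beta^{(0)}-\beta^*\|_\Sigma\le n$.*

***Proof*** See Sect. S5. □

## 4 Consequences

Formulas (4) and (5) give the following values.

| Levels | Leading value of $\kappa$ |
|---|---|
| One level $\tau$ | $e^{\Phi^{-1}(\tau)^2/2}\sqrt{M_\Sigma}\,p/n$ |
| $0.1,0.3,0.5,0.7,0.9$ | about $0.276\sqrt{M_\Sigma}\,p/n$ |
| $1\ll S\le n/p$ | $\sqrt{2M_\Sigma}\,p/(nS)$ |
| $S\gg n/p$ | $\sqrt{M_\Sigma}\,(p/n)^2$ |

### 4.1 Results for QR

At a single level, all limits are within $o_P(\sqrt{p/n})$ of $\hat\beta$ exactly when $Mp=o(n)$. The worst-case error diverges with fewer machines as the level moves away from the median.

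For the median with $\Sigma=I$, $M=p$ and $n\sim\lambda p^{3/2}$, we have $\kappa\to1/\lambda$. Thus $R$ diverges for $\lambda\le1$. For $\lambda>1$ and $N(0,\sigma^2)$ errors, it converges to $\sigma/\sqrt{\lambda^2-1}$.

### 4.2 Results for CQR

Relative to the median, the five levels of Fan et al. multiply the critical value of $M_\Sigma$ by about 13. This factor does not depend on $f$. It applies to Laplace errors, for which median regression is already efficient.

The gain saturates when $S$ has order $n/p$, because one group of ties can then cover several levels. For $S=n$, (1) is the Wilcoxon dispersion $(2n)^{-1}\sum_{i<j}|e_i-e_j|$. With $\Sigma=I$, $M=p$ and $n\sim\lambda p^{5/4}$, we get $\kappa\to\lambda^{-2}$. Thus $R$ diverges for $\lambda\le1$. For $\lambda>1$ and normal errors, it converges to $\sigma/\sqrt{\lambda^4-1}$.

These comparisons agree in direction with the figures in Sect. 1, but those simulations do not test Theorem 1. They start at zero and stop at a fixed tolerance on steps that are damped by $1/M$. Early stopping may explain why, at $(n,p,M)=(50000,500,100)$, the reported errors of QR and CQR both exceed the centralized errors by roughly 40%.

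## 5 Conclusion and discussion

Under Assumption 1, the index $\kappa$ governs the worst-case accuracy of PIQR. Changing the weights or the exact local solver does not change this worst case to leading order. Adding quantile levels does, up to the limit set by rank regression.

Two questions remain open. The first is the limiting error from a data-independent start, for which Theorem 1 gives only an upper bound. The second is whether the constants persist for non-Gaussian covariates.

## Supplementary Information

### S1 Notation and population quantities

Constants $c,C>0$ depend only on $f$, $\tau$, $c_0$ and $C_0$, and "w.h.p." means with probability tending to one. Convergence in probability can be checked along subsequences. So we assume that each of $S$ and $p$ is constant or tends to infinity, and that $\kappa$ and $\kappa\sqrt{n/p}$ converge in $[0,\infty]$.

By equivariance, take $\beta_0=0$. Put
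$$Z=X\Sigma^{-1/2},\qquad\delta=\Sigma^{1/2}(\beta-\beta^*),\qquad e(\delta)=\epsilon-Z\delta .$$
The matrix $Z$ is standard Gaussian, and $Z_J$ denotes its rows in $J$. Machine $m$ moves $\delta$ in a subspace $V_m$ of dimension $p_m$, with orthogonal projection $P_m$. Each $u\in\mathbb R^p$ is uniquely $\sum_mu_m$ with $u_m\in V_m$, and
$$\sum_m\|u_m\|^2\asymp\|u\|^2,\qquad\max_{\|u\|=1}\sum_m\|u_m\|=\sqrt{M_\Sigma}.\tag{6}$$
Set
$$\nu=\frac1S+\frac pn,\quad W=\frac pS\,\omega\Big(\frac{Sp}n\Big),\quad\gamma=\sqrt{\frac{p\log n}n},\quad\alpha=\gamma\log n,\quad\zeta=\gamma^{3/2}\log n .$$
Then $W\asymp p\nu$ and $\kappa\psi(\infty)=\sqrt{M_\Sigma}\,W/n$. Assumption 1 gives $\gamma\log^4n\to0$, and hence $\gamma^2\ll\zeta\ll\sqrt{p/(n\log n)}$.

We use three standard facts (Davidson and Szarek 2001; Vershynin 2018).

- An $L$-Lipschitz function of a standard Gaussian vector is within $s$ of its mean, except with probability at most $2e^{-s^2/(2L^2)}$.
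- For $a\le b$, the $a$ singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt a+s$ of $\sqrt b$, except with probability at most $2e^{-s^2/2}$.
- For $\eta\le1$, the unit sphere of $\mathbb R^d$ has an $\eta$-net with at most $(3/\eta)^d$ points.

**Lemma 2**

*(a) We have $f_r\le C/(1+r)$ and $|f_r(b)-f_r(b')|\le C(1+r)^{-1}|F_r(b)-F_r(b')|^{1/2}$.*

*(b) If $r'^2=r^2+s^2$ with $s\ge0$, then $\|F_{r'}-F_r\|_\infty\le Cs^2$ and $|\mu(r')-\mu(r)|\le Cs$.*

*(c) The function $\psi$ increases strictly to $S^{-1}\sum_s\mathcal I(\tau_s)$. As $S\to\infty$, it converges uniformly to a continuous, strictly increasing function. Uniformly in $S$, $\mu(r)\asymp1/(1+r)$.*

***Proof*** (a) A convolution inherits the supremum and Lipschitz bounds of either factor. So $f_r\le C/(1+r)$ and $|f_r'|\le C/(1+r)^2$. Now use
$$|f_r(b)-f_r(b')|^2\le|f_r(b)^2-f_r(b')^2|=\Big|\int_b^{b'}2f_rf_r'\Big|.$$

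(b) We have $F_{r'}(b)=\mathbb EF_r(b+sg)$. Taylor's formula gives the first bound, and the Lipschitz property gives $\|f_{r'}-f_r\|_\infty\le Cs$. Combining these with (a) bounds the change in $\mu$.

(c) Fix a level $u$, and let $q_r=F_r^{-1}(u)$ and $A_r=\{\epsilon_1+rg>q_r\}$. Gaussian integration by parts gives $\mathbb E[g\mathbb I_{A_r}]=rf_r(q_r)$. For $r'>r$,
$$\{(r'-r)g-q_{r'}+q_r\}(\mathbb I_{A_{r'}}-\mathbb I_{A_r})\ge0.$$
The inequality is strict with positive probability, since $f>0$. The two events have equal probability, so taking expectations shows that $rf_r(q_r)$ increases strictly. Its limit is $\mathcal I(u)$, because the density of $g+\epsilon_1/r$ tends uniformly to $\varphi$.

By (a), $\mu(r)$ is within $CS^{-1/2}/(1+r)$ of $\int_0^1f_r(F_r^{-1}(u))\,du$. This proves the uniform convergence. It also shows that $\mu\ge c$ on $[0,1]$ uniformly in $S$. Monotonicity of $\psi$ then gives $\mu(r)\ge c/r$ for $r\ge1$. □

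### S2 Scores and ties

Let $H(\delta,b)=\{(z,\epsilon):\epsilon-z^{\mathrm T}\delta\le b\}$, $\tilde z=(1,z)$ and $\tilde Z=[\mathbf 1,Z]$. For a set $A$, put
$$\mathbb G(A)=n^{-1}\sum_i\tilde z_i\mathbb I_A(z_i,\epsilon_i)-\mathbb E[\tilde z\,\mathbb I_A].$$

**Lemma 3**

*(a) Almost surely, for all $\delta$, the groups $T$ of equal entries of $e(\delta)$ satisfy $\sum_T(|T|-1)\le p$.*

*(b) W.h.p., $\|\tilde Z_J\|^2\le C(p+|J|\log n)$ for all $J$.*

*(c) Over half-spaces, $\sup_H\|\mathbb G(H)\|=O_P(\gamma)$. For fixed $K$, the supremum of $\|\mathbb G(H)-\mathbb G(H')\|$ over pairs with $\mathbb P(H\triangle H')\le K\alpha$ is $O_P(\zeta)$.*

***Proof*** (a) Otherwise $p+1$ equations $e_i(\delta)=e_j(\delta)$ hold along the edges of a forest. Given $Z$, the corresponding differences of errors have a density on $\mathbb R^{p+1}$. The system has only $p$ unknowns, so it is almost surely unsolvable.

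(b) Apply the singular value bound and a union bound over the at most $n^l$ sets of each size $l$. The same calculation shows that $\max_J\|\tilde Z_J\|^2/(p+|J|\log n)$ has bounded expectation.

(c) Let $\mathcal A$ be a family of half-spaces or of differences $H\setminus H'$, and let $J(A)$ index the observations in $A$. By Sauer's lemma, there are at most $n^{Cp}$ sets $J(A)$. Symmetrization, a $1/2$-net of the sphere and the maximal inequality for Rademacher sums give
$$\mathbb E\sup_{\mathcal A}\|\mathbb G(A)\|\le Cn^{-1}\sqrt{p\log n}\;\mathbb E\max_{\mathcal A}\|\tilde Z_{J(A)}\|.$$
This is at most $C\gamma$, since $\mathbb E\|\tilde Z\|\le C\sqrt n$.

Suppose now that all sets in $\mathcal A$ have probability at most $K\alpha$. The first coordinate of $\mathbb G$ shows that $\mathbb E\max|J(A)|=O(n\alpha)$. By the expectation bound in (b) and Cauchy–Schwarz, the right side is then $O(\gamma\sqrt{\alpha\log n})=O(\zeta)$. □

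Call $v$ a *score at $\delta$* if $v=S^{-1}\sum_sv^s$, where $v^s\in\partial\rho_{\tau_s}(e(\delta)-b_s\mathbf 1)$ and $b_s$ is a sample $\tau_s$-quantile of $e(\delta)$. Every element of $\partial D(e(\delta))$ is a score, for any choice of these quantiles. Define
$$v_i^0=S^{-1}\sum_s\big(\tau_s-\mathbb I\{\epsilon_i\le F_0^{-1}(\tau_s)\}\big),\qquad\xi=n^{-1}Z^{\mathrm T}v^0 .$$
We have $|v_i^0|\le1$. The variance of $v_i^0$ is positive and tends to $1/12$ as $S\to\infty$, so $\|v^0\|^2\asymp n$ w.h.p. Given $\epsilon$, the vector $\xi$ is $N(0,\|v^0\|^2I/n^2)$. Thus $\|\xi\|$ has order $\sqrt{p/n}$.

**Lemma 4** *Uniformly over $\delta\in\mathbb R^p$ and scores $v$ at $\delta$,*
$$\big\|n^{-1}Z^{\mathrm T}v-\xi+\mu(\|\delta\|)\delta\big\|\le o_P(\log^{-1/2}n)\big\{\min(\|\delta\|,1)+\sqrt{p/n}\big\}.\tag{7}$$

***Proof*** Put $r=\|\delta\|$, $H_s=H(\delta,b_s)$ and $H_s^0=H(0,F_0^{-1}(\tau_s))$. By Lemma 3(a), $v^s$ differs from $\tau_s-\mathbb I_{H_s}$ in at most $p+1$ entries, each by at most one. By Lemma 3(b), this changes $n^{-1}Z^{\mathrm T}v^s$ by $O_P(\gamma^2)$.

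Integration by parts gives $\mathbb E[z\,\mathbb I_{H(\delta,b)}]=f_r(b)\delta$. Writing $\mathbb G_z$ for the last $p$ coordinates of $\mathbb G$, we obtain
$$n^{-1}Z^{\mathrm T}v-\xi=-\frac1S\sum_s\big\{f_r(b_s)\delta+\mathbb G_z(H_s)-\mathbb G_z(H_s^0)\big\}+O_P(\gamma^2).$$
Lemma 3 gives $|F_r(b_s)-\tau_s|=O_P(\gamma)$ uniformly. By Lemma 2(a), replacing the average of the $f_r(b_s)$ by $\mu(r)$ costs $O_P(\gamma^{1/2})\min(r,1)$.

If $r\ge\alpha$, the $\mathbb G_z$ terms are $O_P(\gamma)\le O_P(1/\log n)\min(r,1)$. If $r<\alpha$, then w.h.p.
$$\mathbb P(H_s\triangle H_s^0)\le Cr+|F_r(b_s)-\tau_s|\le C\alpha,$$
so their difference is $O_P(\zeta)$. All these errors have the order claimed. □

At any centralized minimizer $\hat\delta$, some score satisfies $Z^{\mathrm T}v=0$. Since $\psi(r)\asymp\min(r,1)$, (7) first gives $\|\hat\delta\|=O_P(\sqrt{p/n})$ and then
$$\hat\delta=\xi/\mu(0)+o_P\big(\sqrt{p/n}\big).\tag{8}$$

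Next consider the window of ranks $j+1,\dots,j+q$. Let $\bar a$ be the average of the $a_i$ over it. For $x\in\mathbb R^q$ and $g\sim N(0,I_q)$, put
$$h_{j,q}(x)=\sum_{l=1}^q(a_{j+l}-\bar a)x_{(l)},\qquad W(j,q)=\mathbb Eh_{j,q}(g).$$
The function $h_{j,q}$ is a maximum of linear forms, one for each permutation. Their coefficients are at most $1/S+q/n$ in absolute value, because at most $1+Sq/n$ of the numbers $n\tau_s$ lie in $(j,j+q)$.

**Lemma 5**

*(a) Uniformly over disjoint windows with $\sum_i(q_i-1)\le p$,*
$$\sum_iW(j_i,q_i)\le(1+o(1))W+O(1).$$

*(b) If $q\to\infty$ and $q=o(n)$, there is a $j$ with $j/n$ bounded away from $0$ and $1$ such that*
$$W(j,q)\ge(1-o(1))(q/S)\,\omega(Sq/n).$$

***Proof*** Put $\pi_s=(n\tau_s-j)/q$. The formula for $a_i$ gives $W(j,q)=(q/S)\sum_s\mathcal I_q(\pi_s)$. Here $\mathcal I_q$ vanishes outside $(0,1)$, and inside it
$$\mathcal I_q(u)=q^{-1}\mathbb E\max\{c^{\mathrm T}g:c\in[0,1]^q,\ \mathbf 1^{\mathrm T}c=(1-u)q\}.$$
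Taking $b=\Phi^{-1}(u)$ in $c^{\mathrm T}g\le(1-u)qb+\sum_l(g_l-b)_+$ shows that $\mathcal I_q\le\mathcal I$.

Also, $\mathcal I_q(u)$ is the expected integral over $(u,1)$ of the empirical quantile function of $g$, while $\mathcal I(u)=\int_u^1\Phi^{-1}$. The expected $L^1$ distance between these quantile functions tends to zero. Hence $\mathcal I_q\to\mathcal I$ uniformly.

(a) The $\pi_s$ have spacing $n/(Sq)$, so $W(j,q)\le(q/S)\omega(Sq/n)$. A window contributes only if it has a level in its interior, so at most $S$ windows contribute. Write $q_i=(q_i-1)+1$ and use $\omega(x)\le1+x$. The total is at most
$$\frac pS\,\omega\Big(\frac{S(p+1)}n\Big)+\sum_{\text{contributing }i}\Big(\frac1S+\frac{q_i}n\Big).$$
The last sum is at most 2. By (5) and continuity, $\omega(x')/\omega(x)\to1$ uniformly as $x'/x\to1$. So the first term is $(1+o(1))W$ if $p\to\infty$, and it is $O(1)$ if $p$ is constant.

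(b) Put $x=Sq/n$. Take a point $\pi^*\in(0,1)$ of a progression attaining $\omega(x)$, and a level $\tau_s$ nearest to $1/2$. Set $j=\lfloor n\tau_s-q\pi^*\rfloor$. Then $j/n=\tau_s+o(1)$. On $(0,1)$, the points $\pi_1,\dots,\pi_S$ form the optimal progression shifted by at most $1/q$. Each of the $O(1+x)$ relevant terms changes by $o(1)$, and $\omega(x)\asymp1+x$. □

### S3 The upper bound in Theorem 1

Let $\delta$ be a block minimizer of $D$, and write $e=e(\delta)$. Give each observation the average of the $a_i$ over the ranks of its tie group, and call the resulting score $\bar v$. The directional derivative of $D$ is
$$D'(e;x)=\bar v^{\mathrm T}x+h(x),\qquad h(x)=\sum_Th_{j_T,|T|}(x_T),$$
where the tie group $T$ occupies the ranks following $j_T$.

For the QR algorithm, the same decomposition holds for $\rho_\tau$. If $J$ is the set of zero residuals, take $\bar v_i=\tau-1/2$ on $J$ and $h(x)=\|x_J\|_1/2$. This $\bar v$ is a score, because the intercept is optimal. Moreover, $\mathbb Eh(g)=|J|/\sqrt{2\pi}\le W+1$.

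In both cases, block minimality gives $\bar v^{\mathrm T}Zu_m+h(Zu_m)\ge0$ for $u_m\in V_m$. Summing over $m$,
$$-\bar v^{\mathrm T}Zu\le\Theta_h(u):=\sum_mh(Zu_m).\tag{9}$$

By Lemma 3(a), $h$ involves at most $2p$ observations. It is determined by their indices, ranks and grouping, so it belongs to a deterministic list of at most $n^{Cp}$ functions. Fix a function in this list and a unit vector $u$. By (6) and Lemma 5(a),
$$\mathbb E\Theta_h(u)=\mathbb Eh(g)\sum_m\|u_m\|\le\sqrt{M_\Sigma}\,\{(1+o(1))W+O(1)\}.$$

As a function of $Z$, $\Theta_h(u)$ is a maximum of linear forms $\sum_iz_i^{\mathrm T}\sum_mc_i^mu_m$. Here $|c_i^m|\le2\nu$, and $i$ ranges over at most $2p$ indices. By (6), $\|\sum_mc_i^mu_m\|\le C\nu$. The Lipschitz constant is therefore at most $C\nu\sqrt p$, with no factor depending on $M$.

Apply Gaussian concentration and a union bound over the list and a $1/n$-net of the sphere. W.h.p., all deviations from the mean are at most $C\nu p\sqrt{\log n}=o(\sqrt{np})$. Hence (9) gives, simultaneously for all block minimizers,
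$$n^{-1}\|Z^{\mathrm T}\bar v\|\le(1+o(1))\,\kappa\psi(\infty)+o\big(\sqrt{p/n}\big).$$
When $\lim\kappa<1$, Lemma 4 now yields
$$\|\mu(\|\delta\|)\delta-\xi\|\le(1+o(1))\psi(r^*)+o_P\big(\min(\|\delta\|,1)+\sqrt{p/n}\big).\tag{10}$$

If $\kappa$ has a limit in $(0,1)$, then $\psi(\|\delta\|)\le\psi(r^*)+o_P(1)$. Lemma 2(c) and (8) give $\|\delta-\hat\delta\|\le r^*+o_P(1)$, and $r^*$ has a positive limit.

If $\kappa\to0$, then (10) gives $\|\delta\|=O_P(r^*+\sqrt{p/n})$. We may therefore replace $\mu(\|\delta\|)$ and $\mu(r^*)$ by $\mu(0)$ in (10). With (8), this gives
$$\|\delta-\hat\delta\|\le(1+o_P(1))r^*+o_P\big(\sqrt{p/n}\big).$$
Lemma 1 transfers both bounds to $\mathcal T$. □

### S4 The lower bound in Theorem 1

There is nothing to prove if $\kappa=o(\sqrt{p/n})$, so assume $\liminf\kappa\sqrt{n/p}>0$. Then $p\ge M\gtrsim n/p\gg\log^9n$ and $\max_mp_m=o(p)$.

Fix $\eta\in(0,1)$. Constants in this section may depend on $\eta$. The norm dual to $u\mapsto\sum_m\|u_m\|$ is $t\mapsto\max_m\|P_mt\|$. By (6), there is a deterministic unit vector $t$ with $\max_m\|P_mt\|\le M_\Sigma^{-1/2}$. Put
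$$\theta=(1-\eta)\min(\kappa,1)\,\psi(\infty).$$
We show that w.h.p. some strict block minimizer $\delta$ of $D$ satisfies
$$\mu(\|\delta\|)\delta=\xi+\theta t+o\big(\sqrt{p/(n\log n)}\big).\tag{11}$$

We use one fact twice. If the law of a random vector $U$ is invariant under the orthogonal maps fixing $t$, then w.h.p.
$$\max_m\|P_mU\|\le C\|U\|\sqrt{(\log n)/M}.\tag{12}$$
The component of $U$ along $t$ obeys this bound by the choice of $t$. The other component has the direction of a standard Gaussian vector $g$ in $t^\perp$. W.h.p., $\|g\|\ge\sqrt p/2$ and $\|P_mg\|\le\sqrt{p_m}+2\sqrt{\log n}$ for all $m$, which proves (12).

**Step 1: choosing the observations to tie.** By Lemma 2(c), w.h.p. the equation $\mu(\|\delta_0\|)\delta_0=\xi+\theta t$ has a unique solution, and $r_0=\|\delta_0\|\le C$.

Take $q=\lfloor(1-\eta')p\rfloor$ with $\eta'>0$ fixed and small. By Lemma 5(b), we can choose a deterministic $j$, with $j/n$ bounded away from $0$ and $1$, such that $W(j,q)\ge(1-\eta/3)W$. Let $J$ index the entries of $e(\delta_0)$ with ranks $j+1,\dots,j+q$, breaking ties by index.

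**Step 2: the selected rows are nearly Gaussian.** Let $P$ project onto $\mathrm{span}(t,\xi)$, let $Q=I-P$, and let $\Pi$ project onto $v^0$ in $\mathbb R^n$.

Given $\epsilon$ and $\xi$, the matrix $\Pi Z$ is known, and $\Pi ZQ=0$. The matrices $(I-\Pi)ZP$ and $(I-\Pi)ZQ$ are then independent projections of a standard Gaussian matrix. On an enlarged probability space, we may thus write
$$ZQ=(I-\Pi)GQ,$$
where $G$ is standard Gaussian and independent of $(\epsilon,\xi,ZP)$. These variables determine $J$ and $Q$.

Since $\|v_J^0\|/\|v^0\|=O_P(\sqrt{p/n})$, we have $\|(\Pi G)_J\|=o_P(\sqrt p)$. The matrix $G_JQ$ has the singular values of a standard Gaussian $q\times(p-2)$ matrix. So w.h.p. all $q$ singular values of $Z_JQ$ exceed $c\sqrt p$.

Apply (12) to the component of $\xi$ orthogonal to $t$. It gives $\|Pu\|\le C\sqrt{(\log n)/M}$ for all unit $u\in\bigcup_mV_m$. By Lemma 3(b) and $M\gg\log^2n$, uniformly over these $u$,
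$$\|Z_Ju-G_Ju\|\le(\|Z_J\|+\|G_J\|)\|Pu\|+\|(\Pi G)_J\|=o_P(\sqrt p).\tag{13}$$

**Step 3: creating the tie at the chosen ranks.** Choose a deterministic $\ell$ with $\zeta\ll\ell\ll\sqrt{p/(n\log n)}$. Let $b_0$ be the $j$th smallest entry of $e(\delta_0)$, and let $N(\delta,b)=\#\{i:e_i(\delta)\le b\}$.

We have $N(\delta_0,b_0)=j+O(p)$, so $F_{r_0}(b_0)=j/n+o_P(1)$. Hence w.h.p. $b_0$ is bounded and $f_{r_0}\ge c$ on $[b_0-1,b_0+1]$.

Let $d\perp\delta_0$ with $\|d\|\le C\ell$. The half-spaces $H(\delta_0+d,b_0\pm\ell)$ differ from $H(\delta_0,b_0)$ on sets of probability $O(\ell)$. Lemmas 2(b) and 3(c) give, uniformly in $d$,
$$\pm\{N(\delta_0+d,b_0\pm\ell)-j\}\ge cn\ell-O(n\ell^2)-O_P(n\zeta)>p\quad\text{w.h.p.}\tag{14}$$
The case $d=0$ shows that all entries of $e_J(\delta_0)$ lie in $[b_0,b_0+\ell]$.

For $|b-b_0|\le\ell$, use the pseudoinverse to define
$$d(b)=(Z_JQ)^+\{e_J(\delta_0)-b\mathbf 1\}.$$
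This vector lies in the range of $Q$, so it is orthogonal to $\delta_0$. Its norm is at most $C\ell$ by Step 2. At $\delta_0+d(b)$, every residual in $J$ equals $b$.

By (14), the $j$th smallest residual outside $J$ exceeds $b$ when $b=b_0-\ell$, and is at most $b$ when $b=b_0+\ell$. It is continuous in $b$, so there is a smallest $b$ at which it equals $b$. For that value, put $\delta=\delta_0+d(b)$. Lemma 2(b) gives (11).

The entries of $e=e(\delta)$ can be ordered so that $J$ occupies the ranks $j+1,\dots,j+q$, with other ties broken by index. Let $v$ assign the corresponding $a_i$ outside $J$, and the window average $\bar a$ on $J$. Every ordering within $J$ is admissible. Therefore $v\in\partial D(e)$ and
$$D'(e;x)\ge v^{\mathrm T}x+h_{j,q}(x_J).\tag{15}$$

**Step 4: each machine sees a small gradient.** Put $U=n^{-1}Z^{\mathrm T}v+\theta t$. By (11) and $\theta\gtrsim\sqrt{p/n}$, we have $\min(\|\delta\|,1)=O_P(\theta)$. Then (7) and (11) give $\|U\|=o_P(\theta/\sqrt{\log n})$.

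Replace $Z$ by $ZO^{\mathrm T}$, where $O$ is orthogonal and $Ot=t$. This multiplies $\xi$, $\delta_0$, $\delta$ and $U$ by $O$, and leaves $J$, $b$ and $v$ unchanged. Set $U=0$ on the invariant event where the construction is undefined. Then (12) applies to $U$. Uniformly over unit $u\in\bigcup_mV_m$,
$$|v^{\mathrm T}Zu|\le(1+o_P(1))\,n\theta/\sqrt{M_\Sigma}\le(1-\eta+o_P(1))W.\tag{16}$$

**Step 5: the tie resists every machine.** The function $h_{j,q}$ is $C\nu\sqrt p$-Lipschitz, and $W\asymp\nu p$. Fix $\eta''>0$. For each unit vector $u$,
$$\mathbb P\{h_{j,q}(G_Ju)<W(j,q)-\eta''W\}\le2e^{-c\eta''^2p}.$$
The $\eta''$-nets of the unit spheres of all the $V_m$ together have $e^{o(p)}$ points, so a union bound covers them. Since $\|G_J\|\le3\sqrt p$ w.h.p., passing from the nets to the spheres costs at most $C\eta''W$.

Take $\eta''$ small and use (13). W.h.p., $h_{j,q}(Z_Ju)\ge(1-\eta/2)W$ for all unit $u\in\bigcup_mV_m$. With (15) and (16), this gives $D'(e;Zu)\ge\eta W/4>0$. By convexity, $\delta$ is a strict block minimizer, and by Lemma 1 its slope vector belongs to $\mathcal T$.

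**Step 6: conclusion.** If $\kappa\to0$, then (8) and (11) give
$$\|\delta-\hat\delta\|=(1+o_P(1))\,\theta/\mu(0)=(1-\eta+o_P(1))\,r^*.$$
Otherwise, $\psi(\|\delta\|)=\theta+o_P(1)$ and $\hat\delta=o_P(1)$. Let $\eta\downarrow0$ and use Lemma 2(c). This gives the lower bound in (i) when $\lim\kappa<1$, and gives (ii) when $\lim\kappa\ge1$.

For normal errors, $\psi(r)=\psi(\infty)\,r/\sqrt{\sigma^2+r^2}$, which gives the stated $r^*$. □

### S5 Proof of Theorem 2

**Lemma 6** *W.h.p., for all $\delta,u\in\mathbb R^p$ and $v\in\partial D(e)$, where $e=e(\delta)$ and $r=\|\delta\|$,*
$$D(e+Zu)-D(e)-v^{\mathrm T}Zu\le\frac{Cn\log n}{1+r}\|u\|^2+C(W+1)(\log^3n)\|u\|.$$

***Proof*** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1). For a class of sets with growth function $\mathcal S$, it implies that, with probability at least $1-1/n$, every set $A$ in the class contains at most $2n\mathbb P(A)+4\log\{4n\mathcal S(2n)\}$ observations.

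As $\delta$ varies, the residuals of $2n$ points have at most $n^{Cp}$ weak orderings. With Lemma 2(a), we obtain w.h.p. the following property for all $\delta$.

(∗) A union of at most $p$ intervals of total length $L$ contains at most $C_1\{nL/(1+r)+p\log n\}$ residuals.

Let $u\ne0$, $x=Zu$ and $b_s=e_{(\lceil n\tau_s\rceil)}$. Keeping these intercepts in (1) bounds the left side of the lemma by $\sum_i|x_i|L_i$, where $L_i$ is the fraction of levels with $|b_s-e_i|\le|x_i|$. An interval containing $N$ residuals contains a fraction at most $1/S+N/n$ of the $b_s$. Hence (∗) gives
$$L_i\le C\{\nu\log n+|x_i|/(1+r)\}.$$

Put $\ell=C_2\|u\|\sqrt{\log n}$. For large $C_2$, Lemma 3(b) shows that fewer than $p$ of the $|x_i|$ exceed $\ell$. Cut the line into cells of length $\ell$. Call a cell heavy if it holds more than
$$B=2C_1\{n\ell/(1+r)+\log n\}$$
residuals. By (∗), there are fewer than $p$ heavy cells. Their total count $N$ therefore satisfies $N\le N/2+C_1p\log n$.

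Let $E$ consist of the observations that lie in heavy cells or have $|x_i|>\ell$. Then $|E|\le Cp\log n$, and Lemma 3(b) gives $\sum_E|x_i|\le Cp(\log^{3/2}n)\|u\|$. Also $\|x\|^2\le Cn\|u\|^2$ w.h.p. Thus
$$\sum_{i\in E}|x_i|L_i\le CW(\log^{5/2}n)\|u\|+Cn\|u\|^2/(1+r).$$
Each $b_s$ is within $\ell$ of at most $3B$ residuals outside $E$. Those observations contribute at most $3B\ell$, which completes the bound. □

Write $\Gamma(\delta)=n^{-1}\{D(e(\delta))-D(e(\hat\delta))\}$ and $d=\|\delta-\hat\delta\|$. Put
$$\chi=\sqrt M\,(W+1)(\log^3n)/n,\qquad d_0=K\chi+\eta\sqrt{p/n},$$
where $K$ is a large constant. Note that $\chi\le C\kappa\log^3n+o(\sqrt{p/n})$, so $d_0\to0$.

By (7), (8) and Lemma 2, the derivative of $\Gamma$ along a ray from $\hat\delta$ is, uniformly,
$$\mu(\|\delta\|)\,d+o_P\big(\min(d,1)+\sqrt{p/n}\big).$$
Also $\mu(\|\delta\|)\asymp1/(1+d)$ w.h.p. Integrating along the ray, w.h.p.
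$$\Gamma(\delta)\asymp\frac{d^2}{1+d}\quad(d\ge d_0),\qquad\Gamma(\delta)\le Cd_0^2\quad(d\le d_0).\tag{17}$$
The constants do not depend on $K$ or $\eta$.

Let $\delta$ and $\delta^+$ be successive iterates, and take $u=s(\delta-\hat\delta)$ with $s>0$. For $v\in\partial D(e(\delta))$, convexity gives $n^{-1}v^{\mathrm T}Zu\le-s\Gamma(\delta)$. Machine $m$ does at least as well as the move $-u_m$. So (3), (6) and Lemma 6 give
$$\Gamma(\delta^+)\le\Gamma(\delta)+\frac1M\Big\{-s\Gamma(\delta)+\frac{Cs^2d^2\log n}{1+d}+Cs\chi d\Big\}.$$

Choose $s=c/\log n$ with $c$ small, and take $K$ large. By (17), whenever $d\ge d_0$,
$$\Gamma(\delta^+)\le\Big(1-\frac{c}{2M\log n}\Big)\Gamma(\delta).$$
Initially $\Gamma\le Cn$, while $d_0^2\ge\eta^2/n$. Hence $d\le d_0$ at some round before $CM\log^2n$. The loss never increases, so (17) gives $d\le Cd_0$ at all later rounds. Rescaling $\eta$ proves the theorem. □
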